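# Anytime Bagging by Design (on the Price of Not Knowing When to Stop)

Claude

*Autonomous unpublished manuscript*

## Abstract

Design-bagging (Papakonstantinou, Xu, and Cao 2014) improves on bagging by coordinating the $m$ training sets of an ensemble, but it must be told $m$ in advance. We ask whether a single sequence of training sets can be a good design at every length. On a large pool of data, the mean square error of bagging exceeds that of the best design of size $m$ by $\alpha/m$, to leading order. We show that the least excess one sequence can guarantee at all lengths is $\frac{8}{3\pi}\sqrt{\alpha\beta}\,m^{-3/2}$. Here $\alpha$ and $\beta$ measure the slope and curvature of the covariance of two base predictors as a function of their overlap. If no two sets may overlap more in expectation than under bagging, the sharp constant is $\frac{2\sqrt2}{3}$ in place of $\frac{8}{3\pi}$, and a simple shuffling algorithm attains it. We also determine the price, up to constant factors, for an arbitrary set of possible ensemble sizes, even when the predictors may be reweighted.

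## Introduction

Bagging (Breiman 1996) trains a learner on $m$ random subsamples, called blocks, and averages the results. Papakonstantinou, Xu, and Cao (2014) proposed choosing the blocks jointly so that their intersections are small. Their Blocks Generating Algorithm (BGA) fills all $m$ blocks in parallel, using the data points as evenly as it can.

This gives up a useful feature of bagging. A bagged ensemble can be grown until the time budget runs out and enlarged again later, whereas BGA takes $m$ as an input. We therefore study *anytime designs*: sequences $L_1,L_2,\dots$ of blocks that are judged on every prefix. The *regret* $R_m$ is the mean square error of the first $m$ blocks minus that of the best design with exactly $m$ blocks. How small can the regret be at all $m$ simultaneously?

**Toy example** Let each block contain half of a large pool. Take the nearest neighbor learner, with labels that are independent random signs. To leading order, bagging has regret $\frac{4}{9m}$. The obvious anytime version of BGA fills one block at a time with the least used points. It outputs a random half, then its complement, then a new random half, and so on. Every prefix is as balanced as possible, yet the regret is $\frac{1}{9m}$, of the same order as for bagging. Algorithm 1 below tolerates much more imbalance and has regret about $0.242\,m^{-3/2}$. The best possible coefficient is about $0.218$.

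The exponent comes from two competing costs. Suppose that balance is restored once every $s$ blocks. A typical prefix then has imbalance of order $s$. Each restoration also makes the intersection sizes uneven, which costs a constant because covariance is convex in the intersection size. The regret is thus of order $(s+m/s)/m^2$, which is least at $s\approx\sqrt m$.

Designs of a prescribed size have a long history in the theory of incomplete U-statistics (Blom 1976; Lee 1982). Recent constructions include those of Kong and Zheng (2021), which also use the data values, and of Miglioli and Awan (2025). The principle that balance removes the additive part of the variance underlies the balanced bootstrap (Davison, Hinkley, and Schechtman 1986) and Latin hypercube sampling (Stein 1987). These guarantees are for a size fixed in advance.

Limits on extensibility are known in numerical integration. Owen (2015), following Sobol', showed that rate-optimal sample sizes must be geometrically spaced when the error decays like $m^{-r}$ with $r>1$. Unequal weights essentially remove that obstruction (Hickernell et al. 2012). In our setting the root mean square sampling error is of order $m^{-1/2}$, so Owen's argument does not apply, and we show that weights cannot improve the order of the regret.

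The closest trade-off that we know arises in sequential clinical trials (Efron 1971). A recent preprint (arXiv:2612.43645) bounds the largest eigenvalue of the covariance matrix of the assignments from below, in terms of their mean squared running imbalance. We need a lower bound on the sum of squared correlations, a criterion studied by Nordin and Schultzberg (2020), and a bound on one eigenvalue does not supply it. Our constructions adapt two familiar devices: permuted blocks from clinical trials, and the suppression of low frequencies from line coding (Justesen 1982). To our knowledge, neither the order nor the constant of the anytime regret has been determined before.

Call a design *repulsive* if no two blocks have a larger expected intersection than under bagging. This holds for every design with the stochastic domination property on which Papakonstantinou, Xu, and Cao base their analysis.

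**Theorem 1** (informal statement). *One repulsive anytime design has regret $O(m^{-3/2})$ for all learners. Tuning a single parameter gives $\frac{2\sqrt2}{3}\sqrt{\alpha\beta}\,m^{-3/2}$. Without repulsion, the constant can be brought arbitrarily close to $\frac8{3\pi}$.*

**Theorem 2** (informal statement). *Both constants are optimal, even among designs tailored to the learner.*

**Theorem 3** (informal statement). *Suppose that the ensemble size is known to lie in a set $\mathcal M$. Let $\nu$ be the largest number such that $\mathcal M$ contains $\nu$ sizes at mutual distance at least $\nu$. The best guarantee on $\mathcal M$ is $R_m=\Theta(\nu/m^2)$, whether or not predictors may be reweighted or discarded.*

## Notation and terminology

The pool consists of $N$ i.i.d. examples. A *block* is a set of $b=pN$ positions in the pool, where $p=a/q\in(0,1)$ is a fixed fraction in lowest terms. In particular, $q$ divides $N$. A *design* is a sequence of blocks, possibly random but independent of the data.

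The learner $\varphi(x;L)$ is a symmetric, square-integrable function of the examples in $L$. The error of the first $m$ blocks is
$$\mathbb S_m=\mathbb E\Big(y-\frac1m\sum_{i\le m}\varphi(x;L_i)\Big)^2,$$
where $(x,y)$ is an independent test example with $\mathbb Ey^2<\infty$. The regret $R_m$ is $\mathbb S_m$ minus its minimum over all designs.

Let $g(k)$ be the covariance of two predictors whose blocks share $k$ positions, averaged over $x$. We scale so that $g(b)\le1$. The orthogonal decomposition of Hoeffding (1948) gives
$$g(k)=\sum_{d=1}^b\sigma_d^2\binom kd\Big/\binom bd,\qquad \sum_d\sigma_d^2=g(b),$$
where $\sigma_d^2$ is the variance due to interactions of order $d$. Hence $g$ is nondecreasing and convex, and we need no assumption on covariances. We extend $g$ to $[0,b]$ by linear interpolation. Define
$$h(c)=\sum_d\sigma_d^2\big(p+(1-p)c\big)^d=h_0+\alpha c+\beta c^2+\cdots.$$
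The coefficients are nonnegative and sum to at most $1$. Put $H=h(1)-h_0-\alpha$, so that $H\ge\beta$.

The learner and the data distribution may vary with $N$. We call the learner *nondegenerate* if $\alpha$ and $\beta$ stay above a positive constant. In the toy example $g(k)=k/(2b-k)$, and $h(c)\to(1+c)/(3-c)$, so $\alpha\to4/9$ and $\beta\to4/27$. Implied constants may depend on $p$, on the parameters of our algorithms, and on the nondegeneracy constant when there is one.

Represent $L_i$ by the unit vector $\chi_i=(\mathbf 1_{L_i}-p\mathbf 1)/\sqrt{b(1-p)}$, and write
$$c_{ij}=\langle\chi_i,\chi_j\rangle=\frac{|L_i\cap L_j|-pb}{b(1-p)},\qquad \bar c_{ij}=\mathbb Ec_{ij}.$$
These numbers lie in $[-c_0,1]$, where $c_0=\min\{1,p/(1-p)\}$. A design is repulsive exactly when $\bar c_{ij}\le0$ for all $i\ne j$. With sums over ordered pairs $i,j\le m$, set
$$V_m=\mathbb E|\chi_1+\dots+\chi_m|^2,\qquad F_m=\sum_{i\ne j}\bar c_{ij}^{\,2},\qquad T_m=\sum_{i\ne j}|\bar c_{ij}|^3.$$
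Thus $V_m$ measures imbalance in the use of the points, and $F_m$ measures unevenness of the intersections.

## The anytime designs and their properties

### From regret to energy

Define the convex function
$$\Psi(c)=g\big(pb+(1-p)bc\big)-h_0-\alpha c.$$
Let $w_1,\dots,w_m\ge0$ be weights that sum to $m$ and are independent of the data. Expanding the square shows that $\frac1m\sum_i w_i\varphi(x;L_i)$ has error
$$B+h_0+\frac Hm+\frac1{m^2}\,\mathbb E\Big[H\sum_i(w_i-1)^2+\alpha\Big|\sum_iw_i\chi_i\Big|^2+\sum_{i\ne j}w_iw_j\Psi(c_{ij})\Big].\tag{1}$$
Here $B$ is the error of the mean predictor $\mathbb E_L\varphi(x;L)$. Until Theorem 3 all weights equal $1$, so the design enters only through its *energy*
$$\mathcal E_m=\alpha V_m+\sum_{i\ne j}\mathbb E\Psi(c_{ij}).$$

**Lemma 1.** *(i) For any two blocks, $\Psi(c_{ij})\le\beta c_{ij}^2+|c_{ij}|^3$.*

*(ii) Fix $0<\delta\le c_0/2$ and let $\beta'=(\beta-\delta)_+$. For all $c\in[-c_0,1]$ and $|\lambda|\le\delta/2$,*
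$$\Psi(c)\ge\beta'(2\lambda c-\lambda^2)-O_\delta(1/N).$$

*Proof.* Let $\rho=k/b$. Write $\binom kd/\binom bd=\prod_{i=0}^{d-1}(k-i)_+/(b-i)$. The factor with index $i$ lies between $(\rho-i/b)_+$ and $\rho$. Therefore
$$0\le\rho^d-\binom kd\Big/\binom bd\le\frac1b\binom d2\rho^{d-1}.$$
Put $\psi(c)=h(c)-h_0-\alpha c$. On $[-c_0,1]$ we have $|\psi(c)-\beta c^2|\le|c|^3$, and $\psi\ge0$ because $h$ is convex there. The left inequality above gives (i).

The right side is $O(1/N)$, uniformly in $d$, when $\rho$ is bounded away from $1$. In that range $h$ is uniformly Lipschitz, so interpolation adds only $O(1/N)$. Hence $\Psi=\psi+O(1/N)$ on $[-\delta,\delta]$. On this interval $\psi(c)\ge\beta'c^2\ge\beta'(2\lambda c-\lambda^2)$. For $|c|>\delta$, convexity gives
$$\Psi(c)\ge\Psi(0)+\frac{|c|}\delta\big(\Psi(\delta\operatorname{sgn}c)-\Psi(0)\big)\ge\beta'\delta|c|-O_\delta(1/N),$$
and $\delta|c|\ge2\lambda c-\lambda^2$. □

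**Teams and windows** All our constructions are *team designs*. Split the pool into $N/q$ teams of $q$ positions, and label each team by $\mathbb Z_q$. At time $t$, each team chooses a residue $r_t$ and contributes its positions $r_t+1,\dots,r_t+a$ to $L_t$. Different teams act independently. Every block then has exactly $b$ elements.

Let $z_r\in\mathbb R^q$ be the centered indicator of $\{r+1,\dots,r+a\}$, scaled to unit length. Then $\sum_rz_r=0$, and $c_{ij}$ is the average of $\langle z_{r_i},z_{r_j}\rangle$ over the teams.

A *window* is an interval of times whose length $s$ is a multiple of $q$. A team *shuffles* a window by using each residue $s/q$ times, in a fresh uniformly random order. Its vectors in the window are then exchangeable and sum to zero. For distinct times $i,j$ in the window, and any set $I$ of $k$ times in it, this gives
$$\mathbb E\langle z_{r_i},z_{r_j}\rangle=-\frac1{s-1},\qquad \mathbb E\Big|\sum_{t\in I}z_{r_t}\Big|^2=\frac{k(s-k)}{s-1}\le\min\{k,s-k\}.\tag{2}$$
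Vectors from different shuffled windows have expected inner product zero.

**Lemma 2.** *(i) Every team design satisfies $\mathcal E_m\le\alpha V_m+\beta F_m+O(T_m+m^2/N)$.*

*(ii) Every design satisfies $m^2R_m=\mathcal E_m+O(1+m^2/N)$.*

*Proof.* Independence of the teams gives $\operatorname{Var}c_{ij}\le q/N$. Hence $\mathbb Ec_{ij}^2\le\bar c_{ij}^{\,2}+q/N$ and $\mathbb E|c_{ij}|^3\le4|\bar c_{ij}|^3+8q/N$. Now Lemma 1(i) proves (i).

By (1), $m^2R_m$ is $\mathcal E_m$ minus the minimum energy. This minimum is at least $-O(m^2/N)$, by Lemma 1(ii) with $\lambda=0$. If every team shuffles one window of length $q\lceil m/q\rceil$, then (2) gives $V_m\le q$ and $T_m\le F_m\le2$. So the minimum is at most $O(1+m^2/N)$. □

For bagging, $V_m=m$ and $\mathbb Ec_{ij}^2=1/(N-1)$. Its regret is therefore $\alpha/m+O(m^{-2}+1/N)$.

### Staggered windows

Our first design uses windows of length about $\tau\sqrt t$ near time $t$. Each team gets its own random offset.

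> **Algorithm 1** Staggered Blocks Generating Algorithm
>
> **Input:** a scale $\tau>0$. Each team independently does the following.
>
> 1. Draw $\theta$ uniformly from $[0,1)$.
> 2. Place cuts at $0$ and at $q\lfloor\tau^2(k+\theta)^2/(4q)\rfloor$ for $k=0,1,2,\dots$.
> 3. Shuffle each window $(t,t']$ between consecutive distinct cuts.

**Lemma 3.** *Algorithm 1 is repulsive. For $m\ge2$ it satisfies*
$$V_m=\frac\tau6\sqrt m+O(1),\qquad F_m=\frac4{3\tau}\sqrt m+O(\log m),\qquad T_m=O(\log m).$$

*Proof.* Repulsion follows from (2) by conditioning on $\theta$. Put $s_j=\tau\sqrt j$. The window containing $j$ has length $s_j+O(1)$. Modulo $1$, the relative position of $j$ in this window is $2\sqrt j/\tau-\theta+O(j^{-1/2})$. Completed windows sum to zero, so (2) gives
$$V_m=s_m\int_0^1v(1-v)\,dv+O(1).$$

For $i<j$, let $i',j'$ be $i,j$ rounded up to multiples of $q$. The two times share a window exactly when $[2\sqrt{i'}/\tau,\,2\sqrt{j'}/\tau)$ misses $\theta+\mathbb Z$. This is impossible unless $j-i\le s_j+O(1)$. In that range its probability is $(1-(j-i)/s_j)_++O(j^{-1/2})$, and hence
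$$\bar c_{ij}=-\frac1{s_j}\Big(1-\frac{j-i}{s_j}\Big)_++O(1/j).$$
For fixed $j$ we get $\sum_{i<j}\bar c_{ij}^{\,2}=1/(3s_j)+O(1/j)$ and $\sum_{i<j}|\bar c_{ij}|^3=O(1/j)$. Sum over $j\le m$ and double. □

### Noise shaping

Our second design cancels each random choice gradually, following a prescribed profile. A *filter* is a smooth, compactly supported function $u:[0,\infty)\to\mathbb R$ with $u(0)=1$. With $s_j=\tau\sqrt j$ as before, put
$$d_{tj}=u\Big(\frac{t-j}{s_j}\Big)-u\Big(\frac{t-1-j}{s_j}\Big)\qquad(1\le j<t).$$
Let $e_r$ denote the standard basis vectors of $\mathbb R^q$.

> **Algorithm 2** Noise-Shaped Blocks Generating Algorithm
>
> **Input:** a scale $\tau>0$ and a filter $u$. Each team independently does the following for $t=1,2,\dots$.
>
> 1. Set $\pi_t=\frac1q\mathbf 1+\sum_{j<t}d_{tj}\xi_j$.
> 2. If $\pi_t$ has a negative coordinate, reset it to $\frac1q\mathbf 1$.
> 3. Draw $r_t$ from the probability vector $\pi_t$, and set $\xi_t=e_{r_t}-\pi_t$.

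Define
$$\gamma(v)=u'(v)+\int_0^\infty u'(t)u'(t+v)\,dt,\qquad U=\int_0^\infty u^2,\qquad\Gamma=2\int_0^\infty\gamma^2.$$

**Lemma 4.** *For $m\ge2$, Algorithm 2 satisfies*
$$V_m=\tau U\sqrt m+O(m^{1/4}),\qquad F_m=\frac{2\Gamma}\tau\sqrt m+O(m^{1/4}),\qquad T_m=O(\log m).$$

*Proof.* It suffices to consider one team. Norms and inner products of random vectors in this proof are taken in $L^2$.

The coefficient $d_{tj}$ vanishes unless $t-j=O(\sqrt t)$. In that range it equals $s_t^{-1}u'((t-j)/s_t)+O(1/t)$. Thus $\sum_j|d_{tj}|=O(1)$ and $\sum_jd_{tj}^2=O(t^{-1/2})$. The $\xi_j$ are martingale differences with coordinates in $[-1,1]$. By Azuma's inequality, a reset occurs at time $t$ with probability $O(e^{-\Omega(\sqrt t)})$.

Let $Z$ be the linear map $e_r\mapsto z_r$, and note that $Z\mathbf 1=0$. The vectors $\eta_t=Z\xi_t$ are orthogonal, and
$$1\ge\|\eta_t\|^2=1-\|Z\pi_t\|^2\ge1-\sum_jd_{tj}^2=1-O(t^{-1/2}).$$
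Write
$$z_{r_t}=Y_t+\epsilon_t,\qquad Y_t=\eta_t+\sum_{j<t}d_{tj}\eta_j.$$
The error $\epsilon_t$ is bounded and vanishes unless there is a reset at time $t$. Hence $\sum_t\|\epsilon_t\|=O(1)$.

By telescoping, $\sum_{t\le m}Y_t=\sum_{j\le m}u((m-j)/s_j)\,\eta_j$. Its squared norm is a Riemann sum equal to $s_mU+O(1)$. The errors change the norm by $O(1)$, which gives the formula for $V_m$.

For $i<j$, the product $\langle Y_i,Y_j\rangle$ vanishes unless $j-i=O(\sqrt j)$. In that range,
$$\langle Y_i,Y_j\rangle=d_{ji}\|\eta_i\|^2+\sum_{l<i}d_{il}d_{jl}\|\eta_l\|^2=\frac1{s_j}\gamma\Big(\frac{j-i}{s_j}\Big)+O(1/j).$$
Over pairs $i\ne j$ up to $m$, the squares therefore sum to $2\Gamma\sqrt m/\tau+O(\log m)$, and the absolute cubes sum to $O(\log m)$.

The Gram matrix of the $Y_t$ has bounded absolute row sums, and so bounded operator norm. Consequently $\sum_j\langle\epsilon_i,Y_j\rangle^2=O(\|\epsilon_i\|^2)$. Also $\sum_{i,j}\langle\epsilon_i,\epsilon_j\rangle^2=O(1)$. So $(\bar c_{ij})$ differs from that Gram matrix by $O(1)$ in Frobenius norm. The claims for $F_m$ and $T_m$ follow. □

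**Lemma 5.** *There are filters with $(U,\Gamma)$ arbitrarily close to $\big(\frac2{3\pi},\frac4{3\pi}\big)$.*

*Proof.* Let $\hat u(\omega)=\int_0^\infty u(t)e^{-i\omega t}dt$. Since $\widehat{u'}=i\omega\hat u-1$, the even extension of $\gamma$ has Fourier transform $\omega^2|\hat u|^2-1$. By Plancherel's theorem,
$$U=\frac1{2\pi}\int_{\mathbb R}|\hat u|^2\,d\omega,\qquad\Gamma=\frac1{2\pi}\int_{\mathbb R}(\omega^2|\hat u|^2-1)^2\,d\omega.$$
Substituting the target $(\omega^2-1)_+/\omega^4$ for $|\hat u|^2$ gives the two stated values. It remains to approximate this target.

With $v=1/(1+\omega^2)$, the target equals $v+v^2W(v)$. Here $W(v)=-v/(1-v)^2$ on $[0,\frac12]$ and $W(v)=-1/v$ on $[\frac12,1]$. As $W$ is continuous, there are polynomials $W_n>W$ converging to it uniformly.

For a suitable $d$ we have $v+v^2W_n(v)=A(\omega^2)/(1+\omega^2)^{d+1}$, where $A$ is monic of degree $d$ and positive on $[0,\infty)$. Selecting the roots of $A(-z^2)$ in the left half-plane gives a real monic polynomial $A_1$ of degree $d$ with $A(\omega^2)=|A_1(i\omega)|^2$. By partial fractions, $A_1(i\omega)/(1+i\omega)^{d+1}$ is the transform of a function $u_n(t)=e^{-t}\sum_{j\le d}a_jt^j/j!$ with $a_0=1$.

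Now $|\hat u_n|^2$ differs from the target by $o(1)(1+\omega^2)^{-2}$, so both integrals converge to the stated values. Finally, multiply $u_n$ by a smooth cutoff that recedes to infinity. The products converge to $u_n$ in $L^2$, and their derivatives converge in $L^1\cap L^2$. Hence $U$ converges, and so does $\Gamma$ by Young's convolution inequality. □

## Balanced prefixes force correlation

The lower bounds rest on a fact about walks with unit steps.

**Lemma 6.** *Let $n,s\to\infty$ with $s/n\to0$. Let $y_0,\dots,y_{n-1}$ be points of a real inner product space whose steps $y_i-y_{i-1}$ are unit vectors, with Gram matrix $G$. There is a matrix $A$, depending only on $n$ and $s$, with entries $O(s)$, such that*
$$\sum_t|y_t|^2\ge(P-o(1))\,ns+\sum_{i\ne j}A_{ij}G_{ij},\qquad\sum_{i\ne j}A_{ij}^2\le(Q+o(1))\,ns^3.$$
*In general one may take $(P,Q)=(\frac2\pi,\frac4{3\pi})$. If $G_{ij}\le0$ for all $i\ne j$, one may take $(P,Q)=(\frac12,\frac16)$.*

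*Proof.* Subtracting the mean of the $y_t$ and counting pairs gives
$$\sum_t|y_t|^2\ge\frac1n\sum_{t<t'}|y_{t'}-y_t|^2=\operatorname{tr}(KG),\qquad K_{ij}=\frac{\min(i,j)\,(n-\max(i,j))}n.$$
Since $G$ is positive semidefinite, $\operatorname{tr}(KG)\ge\operatorname{tr}(AG)$ whenever $K-A$ is positive semidefinite. Since $G_{ii}=1$, the diagonal contributes $\operatorname{tr}A$.

*The general case.* The matrix $K$ is the inverse of the tridiagonal matrix with diagonals $(-1,2,-1)$. For $1\le k<n$, it has the unit eigenvector $\big(\sqrt{2/n}\sin(\pi ki/n)\big)_i$, with eigenvalue
$$\frac1{4\sin^2(\pi k/(2n))}\ge\Big(\frac n{\pi k}\Big)^2.$$
Give $A$ the same eigenvectors, with eigenvalues $\min\{s^2,(n/(\pi k))^2\}$. Riemann sums of mesh $\pi s/n$ yield
$$\operatorname{tr}A\sim\frac{ns}\pi\int_0^\infty\min\{1,v^{-2}\}\,dv=\frac{2ns}\pi,\qquad\operatorname{tr}A^2\sim\frac{ns^3}\pi\int_0^\infty\min\{1,v^{-4}\}\,dv=\frac{4ns^3}{3\pi}.$$
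Moreover, $|A_{ij}|\le\frac2n\operatorname{tr}A=O(s)$.

*The nonpositive case.* With $\ell_i=\frac12\log\frac i{n-i}$ we have $K_{ij}=\sqrt{K_{ii}K_{jj}}\,e^{-|\ell_i-\ell_j|}$. As a function of $i$, $\ell_i$ has derivative $1/(2K_{ii})\ge2/n$.

Fix a small $\eta>0$ and let $I=[\eta n,(1-\eta)n]$. Put $\epsilon_i=s\mathbf 1_I(i)/(4K_{ii})$ and $v_i=\sqrt{K_{ii}}\,e^{-\epsilon_i}$. The matrix $A'=K-vv^{\mathsf T}$ has entries
$$A'_{ij}=\sqrt{K_{ii}K_{jj}}\,\big(e^{-|\ell_i-\ell_j|}-e^{-\epsilon_i-\epsilon_j}\big).$$
An entry can be positive only if one of $i,j$ lies in $I$ and $|i-j|=O_\eta(s)$. For such pairs, Taylor expansion gives
$$A'_{ij}=\frac s4\big(\mathbf 1_I(i)+\mathbf 1_I(j)\big)-\frac{|i-j|}2+O_\eta(s^2/n).$$

Let $A_{ij}=(A'_{ij})_+$. This leaves the diagonal unchanged, and the off-diagonal entries of $G$ are nonpositive. Hence $\operatorname{tr}(KG)\ge\operatorname{tr}(A'G)\ge\operatorname{tr}(AG)$. The entries of $A$ are at most $s/2+o(s)$, its trace is $(1-2\eta+o(1))\,ns/2$, and
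$$\sum_{i,j}A_{ij}^2\le\frac n4\sum_{d\in\mathbb Z}(s-|d|)_+^2+o(ns^3)=\Big(\frac16+o(1)\Big)ns^3.$$
Let $\eta$ tend to zero sufficiently slowly. □

Only the combination $\kappa=4P^3/(27Q)$ will matter. It equals $8/(9\pi^2)$ in the general case and $1/9$ in the nonpositive case.

## The price of anytime bagging

### Slow rebalancing ⟹ small regret

**Theorem 1** (formally stated). *Let $m\ge2$.*

*(a) For every $\tau>0$ and every learner, Algorithm 1 satisfies*
$$R_m\le\Big(\frac{\alpha\tau}6+\frac{4\beta}{3\tau}\Big)m^{-3/2}+O\Big(\frac{\log m}{m^2}+\frac1N\Big).$$
*For a nondegenerate learner and $\tau=\sqrt{8\beta/\alpha}$, the leading coefficient is $\frac{2\sqrt2}3\sqrt{\alpha\beta}$.*

*(b) For every $\varepsilon>0$ there is a filter such that, for every nondegenerate learner, Algorithm 2 with $\tau=\sqrt{2\beta\Gamma/(\alpha U)}$ satisfies*
$$R_m\le\Big(\frac8{3\pi}+\varepsilon\Big)\sqrt{\alpha\beta}\;m^{-3/2}+O\Big(m^{-7/4}+\frac1N\Big).$$

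*Proof.* Part (a) combines Lemmas 2 and 3. For (b), Lemmas 2 and 4 give the coefficient $\alpha\tau U+2\beta\Gamma/\tau=\sqrt{8\alpha\beta U\Gamma}$. By Lemma 5, $U\Gamma$ can be made arbitrarily close to $8/(9\pi^2)$. □

On a sufficiently large pool, the first design can also be made to match or beat bagging at every length, with no error term.

**Corollary 1.** *Fix $\tau$. If $M$ is large and $N\ge M^4$, there is a deterministic design $L_1,\dots,L_M$ with all pairwise intersections below $b^2/N$. For every learner and every $2\le m\le M$, its error is at most that of bagging. It also satisfies Theorem 1(a), with error term $O(m^{-5/3})$.*

*Proof.* Let a fraction $\eta\sim M^{-2/3}$ of the teams shuffle one window of length $q\lceil M/q\rceil$, and let the others run Algorithm 1. Write $\bar c_{ij}$ for the correlations of Algorithm 1. The combined design has
$$\mathbb Ec_{ij}=(1-\eta)\bar c_{ij}-(1+o(1))M^{-5/3}.$$
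By Hoeffding's inequality, $c_{ij}$ deviates from its mean by more than $\frac12M^{-5/3}$ with probability $e^{-\Omega(M^{2/3})}$. Fix an outcome with no such deviation.

All $c_{ij}$ with $i\ne j$ are then negative and equal $(1-\eta)\bar c_{ij}+O(M^{-5/3})$. Since $V_m=m+\sum_{i\ne j}c_{ij}$, each of $V_m,F_m,T_m$ is at most its value in Lemma 3 plus $O(m^{1/3})$. Lemmas 1(i) and 2(ii) give the regret bound.

Under bagging, an intersection size $k$ has mean $b^2/N$. Monotonicity and convexity of $g$ give $g(|L_i\cap L_j|)\le g(b^2/N)\le\mathbb Eg(k)$. Summing over pairs proves the comparison. □

### Every prefix counts ⟹ the constants are sharp

**Theorem 2** (formally stated). *Let $M\to\infty$ with $M^{3/2}/N\to0$, and let the learner be nondegenerate. Every design, even one depending on $M$ and on the learner, satisfies*
$$\max_{\sqrt M\le m\le M}m^{3/2}R_m\ge\Big(\frac8{3\pi}-o(1)\Big)\sqrt{\alpha\beta}.$$
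*For repulsive designs the same holds with $\frac{2\sqrt2}3$ in place of $\frac8{3\pi}$.*

*Proof.* Call the maximum $C$. Both claimed bounds are below $1$, so we may assume $C\le1$. By Lemma 2(ii), $\mathcal E_m\le(C+o(1))\sqrt m$ throughout the range.

*Dividing time into stretches.* Put $t_0=\lceil\sqrt M\rceil$, $n_k=\lceil t_k^{3/4}\rceil$ and $t_{k+1}=t_k+n_k$. Let $J$ be the last index with $t_J\le M$. All estimates below are uniform in $k$.

For $k<J$, let $v_k$ be the average of $V_m$ over $t_k\le m<t_{k+1}$. Let $f_k$ be the sum of $\mathbb E\Psi(c_{ij})$ over distinct $i,j$ strictly between $t_k$ and $t_{k+1}$. Write $\Phi_k=\sum_{l<k}f_l$ for $k\le J$.

Since $\Psi\ge-O(1/N)$, dropping any set of pairs from $\mathcal E_m$ increases it by at most $O(m^2/N)=o(\sqrt m)$. Hence
$$\alpha v_k+\Phi_k\le(C+o(1))\sqrt{t_k}\quad(k<J),\qquad\Phi_J\le(C+o(1))\sqrt{t_J}.$$
Multiply the first inequality by $\mu_k=t_k^{-1/2}-t_{k+1}^{-1/2}\sim n_k/(2t_k^{3/2})$ and sum over $k$. Summation by parts gives
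$$\sum_{k<J}\mu_k\Phi_k=\sum_{k<J}\frac{f_k}{\sqrt{t_{k+1}}}-\frac{\Phi_J}{\sqrt{t_J}}.$$
With $\zeta_k=\alpha\mu_k\sqrt{t_{k+1}}/n_k\sim\alpha/(2t_k)$, we obtain
$$\sum_{k<J}\frac{f_k+\zeta_kn_kv_k}{\sqrt{t_{k+1}}}\le\Big(\frac C2+o(1)\Big)\sum_{k<J}\frac{n_k}{t_k}+O(1).\tag{3}$$

*Bounding one stretch.* Drop the subscript $k$. Fix a small $\delta>0$ and let $\beta'=\beta-\delta$. Choose
$$s=\sqrt{\frac{4\beta'P}{3\zeta Q}}=\Theta(\sqrt t),$$
so that $s\to\infty$ and $s/n\to0$. Apply Lemma 6 to $y_i=\chi_1+\dots+\chi_{t+i}$, viewed in the $L^2$ space of the design's randomness. The steps have inner products $\bar c_{t+i,t+j}$, so the second case of the lemma applies to repulsive designs.

Next apply Lemma 1(ii) to each pair, with $\lambda=-\zeta A_{ij}/(2\beta')=O(t^{-1/2})$. This gives
$$\mathbb E\Psi(c_{t+i,t+j})\ge-\zeta A_{ij}\,\bar c_{t+i,t+j}-\frac{\zeta^2A_{ij}^2}{4\beta'}-O_\delta(1/N).$$
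Sum over pairs and add $\zeta$ times the first inequality of Lemma 6. The correlations cancel, leaving
$$f+\zeta nv\ge n\Big((P-o(1))\zeta s-(Q+o(1))\frac{\zeta^2s^3}{4\beta'}\Big)-O_\delta(n^2/N).$$
By the choice of $s$, the bracket equals $(2-o(1))\sqrt{\beta'\kappa\zeta}$. Also $n^2/N=o(n/\sqrt t)$. Hence
$$f+\zeta nv\ge(1-o(1))\,n\sqrt{2\alpha\beta'\kappa/t}.$$

*Conclusion.* Insert this into (3). The sum $\sum_kn_k/t_k\ge\log(t_J/t_0)$ tends to infinity, so $C\ge\sqrt{8\kappa\alpha\beta'}-o(1)$. Let $\delta\to0$. The two values of $\sqrt{8\kappa}$ are $\frac8{3\pi}$ and $\frac{2\sqrt2}3$. □

### Fewer stopping points ⟹ a lower price

For a nonempty set $\mathcal M\subseteq\{1,\dots,M\}$, let $\nu$ be the largest integer such that $\mathcal M$ contains $\nu$ elements at mutual distance at least $\nu$. A *weighted design* may choose new weights, as in (1), for each $m$. Its regret is still measured against the best equally weighted design. By (1) and the proof of Lemma 2, allowing weights in this benchmark would change $m^2R_m$ by only $O(1+m^2/N)$.

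**Theorem 3** (formally stated). *Let $\nu\to\infty$ with $M^2/N=o(\nu)$, and let the learner be nondegenerate. Some equally weighted repulsive design, depending on $\mathcal M$ but not on the learner, has*
$$\max_{m\in\mathcal M}m^2R_m=O(\nu).$$
*Every weighted design has $\max_{m\in\mathcal M}m^2R_m=\Omega(\nu)$.*

*Proof.* For the upper bound, choose a maximal subset of $\mathcal M$ with mutual distances at least $\nu+1$. It has at most $\nu$ elements, and every $m\in\mathcal M$ is within $\nu$ of one of them. Place cuts at $0$, at these elements and at $M$, rounding up to multiples of $q$. Let every team shuffle the resulting windows, of which there are at most $\nu+1$. For $m\in\mathcal M$, (2) gives $V_m\le\nu+q$ and $T_m\le F_m\le2(\nu+1)$. Apply Lemma 2.

For the lower bound, take $m_1<\dots<m_\nu$ in $\mathcal M$ with gaps at least $\nu$. Let $G=(c_{ij})_{i,j\le m_\nu}$. Let $w^k$ be the weight vector used at size $m_k$, padded with zeros, and let $\mathbf 1^k$ be the indicator of $\{1,\dots,m_k\}$. Set
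$$D_k=|w^k-\mathbf 1^k|^2+(w^k)^{\mathsf T}Gw^k+\sum_{i\ne j}w_i^kw_j^kc_{ij}^2.$$
Lemma 1(ii), with a small fixed $\delta$ and $\lambda=\delta c/2$, gives $\Psi(c)\ge\frac12\beta'\delta c^2-O(1/N)$. Since $H\ge\beta$, it follows from (1) that
$$m_k^2R_{m_k}\ge\Omega(\mathbb ED_k)-O(1+M^2/N).\tag{4}$$

Fix an outcome of the design. At most $4D_\nu$ indices have $w_i^\nu<1/2$. On the remaining indices, the squared off-diagonal entries of $G$ sum to at most $4D_\nu$. That principal submatrix therefore has at most $16D_\nu$ eigenvalues below $1/2$. By interlacing, $G$ has at most $20D_\nu$ such eigenvalues.

Let $\Pi$ be the orthogonal projection onto the eigenspaces of $G$ with eigenvalues at least $1/2$. Then $|\Pi w|^2\le2w^{\mathsf T}Gw$ for every $w$, and hence $|\Pi\mathbf 1^k|^2\le4D_k$.

The $\nu-1$ differences $\mathbf 1^k-\mathbf 1^{k-1}$ are orthogonal and have squared length at least $\nu$. Normalize them, and split each between the kernel and the range of $\Pi$. The squared lengths of the parts in the kernel sum to at most its dimension. Thus
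$$\nu-1\le20D_\nu+\frac8\nu\sum_{k=2}^\nu(D_k+D_{k-1}).$$
Taking expectations gives $\max_k\mathbb ED_k\ge(\nu-1)/36$, and (4) completes the proof. □

For $\mathcal M=\{1,\dots,M\}$ we have $\nu=\Theta(\sqrt M)$, so reweighting cannot improve the exponent $3/2$. For the powers of two up to $M$ we have $\nu=\Theta(\log M)$. Even an ensemble that is only ever doubled cannot keep $m^2R_m$ bounded.

## Conclusions and future work

Under square loss, the advantage of the best design over bagging can be had without knowing the ensemble size, except for a fraction of order $m^{-1/2}$. That loss is unavoidable, and we have found its exact constant with and without the requirement of small intersections.

Our results concern data-independent designs at a fixed sampling rate. The sharp constants are for $m=o(N^{2/3})$. Beyond that range Algorithm 1 has regret $O(1/N)$, and we do not know the optimal order. The sharp constant for weighted designs is also open. Finally, every fixed $\tau$ gives the right exponent, but the best constant requires the ratio $\beta/\alpha$. It would be useful to learn this ratio from the ensemble as it grows.
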